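# POLYNOMIAL BOUNDS ON THE LOCAL ACCELERATION OF THE LIE-BRACKET ALGORITHM BY VARYING DIAGONAL TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie-bracket algorithm of Moore, Mahony, and Helmke diagonalises a symmetric matrix using two adjustable parameters, a time-step and a diagonal target matrix. We bound how much can be gained, near a limit with distinct eigenvalues, by changing both at every iteration. If the eigenvalues meet each of $m$ consecutive intervals of equal length, then every schedule needs at least $cm^{2/5}$ iterations to halve the worst-case linearised error. This holds for steps of any length and sign, chosen with full knowledge of the spectrum. Conversely, if the ratio of spectral width to smallest gap is $\kappa$, then $C\kappa^{2/3}$ iterations suffice, with targets that are random sawtooth functions of the current diagonal. For $n$ equally spaced eigenvalues the optimal count therefore lies between $cn^{2/5}$ and $Cn^{2/3}$, whereas Chebyshev time-steps with the best fixed target take order $n$.

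**Key words.** eigenvalue decomposition, double-bracket flow, lower bound, Chebyshev acceleration

**AMS subject classifications.** 65F15, 41A17, 68Q25

## 1. Introduction

Brockett [3] showed that the isospectral flow $\dot H=[H,[H,N]]$, where $[X,Y]=XY-YX$, diagonalises a symmetric matrix when $N$ is diagonal with distinct entries. Moore, Mahony, and Helmke [9] turned the flow into the *Lie-bracket algorithm*

$$H_{k+1}=e^{-\alpha_k[H_k,N]}H_ke^{\alpha_k[H_k,N]}$$

and proved local exponential convergence for two choices of the time-steps $\alpha_k$. They pointed to the freedom in $\alpha_k$ and in the *target matrix* $N$ as a feature that the QR and Jacobi methods lack.

Later work has tried to exploit this freedom. The fixed target that minimises the condition number of the linearisation is known; see Siegel [11]. Aghaei Saem, Sahebi, Holmes, and Suzuki [1] combine such weights with the Chebyshev time-steps of Young [14]. They show that these steps are optimal among periodic step-size schedules, in the worst case over the interval containing the Hessian eigenvalues. For full diagonalisation in dimension $n$, such a cycle needs at least order $n$ iterations to halve the error.

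The target can also be changed along the way. Wegner's flow [13] uses the diagonal of the current matrix. In the quantum algorithms of Gluza [4] the diagonal operator can be chosen afresh at each step, and Li et al. [8] find numerically that optimising it helps. We know of no earlier polynomial lower bound covering arbitrary diagonal targets and long steps, and of no proof that varying the target improves on the Chebyshev exponent.

In this paper we prove both results, locally at a limit with distinct eigenvalues. If the spectrum meets each of $m$ consecutive equal intervals, then the worst-case linearised contraction factor of any $k$ iterations is at least

$$1-Ck\,m^{-2/5}.$$

With a fixed target, bounds of this kind come from inequalities for polynomials in one variable. Those do not apply here, since every iteration brings $n-1$ new parameters and can annihilate $n-1$ error components exactly. We use a Fourier positivity estimate instead. In the other direction, we construct targets that halve the error in $O(\kappa^{2/3})$ iterations, where $\kappa$ is the spectral width divided by the smallest gap. For equally spaced eigenvalues $m=n$ and $\kappa=n-1$. The two exponents do not match, and we do not determine the optimal one.

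Section 2 defines schedules and their contraction factors. Section 3 proves the positivity estimate, and §4 derives the lower bound from it. Section 5 gives the construction and summarises the results. Section 6 discusses computational points and §7 concludes. Two calculations are deferred to the Appendix.

## 2. The Lie-bracket algorithm with varying targets

In this section we reduce the local behaviour of the algorithm to a family of scalar products. Throughout, $\|X\|=\max_{i,j}|x_{ij}|$, and $c,C$ denote positive absolute constants that may change from line to line.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n$ and $n\ge2$. Let $M(\Lambda)$ be the set of matrices orthogonally similar to $\Lambda$, and put

$$\delta=\min_i(\lambda_i-\lambda_{i+1}),\qquad \kappa=(\lambda_1-\lambda_n)/\delta\ \ge\ n-1 .$$

We absorb the time-step into the target. A *schedule of length $k$* is any sequence of real diagonal matrices $N_t=\operatorname{diag}(\mu_{t1},\dots,\mu_{tn})$, $1\le t\le k$. It generates the recursion

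$$H_t=e^{-[H_{t-1},N_t]}H_{t-1}e^{[H_{t-1},N_t]}.\tag{1}$$

Its *multipliers* and *contraction factor* are

$$P_{ij}=\prod_{t=1}^k\bigl(1-(\lambda_i-\lambda_j)(\mu_{ti}-\mu_{tj})\bigr),\qquad \rho=\max_{i\ne j}|P_{ij}|.\tag{2}$$

Let $K(\Lambda)$ be the least length of a schedule with $\rho\le1/2$. The next lemma is the linearisation of [9, §4], applied to a schedule.

**LEMMA 2.1.** *Fix $\Lambda$, $k$ and $B$. Uniformly over $H_0\in M(\Lambda)$ and schedules with $\|N_t\|\le B$,*

$$(H_k-\Lambda)_{ij}=P_{ij}(H_0-\Lambda)_{ij}+O(\|H_0-\Lambda\|^2).$$

*Moreover, every $H\in M(\Lambda)$ satisfies $|h_{ii}-\lambda_i|\le n\|H-\Lambda\|^2/\delta$.*

*Proof.* One step of (1) is smooth in both arguments, fixes $\Lambda$, and has derivative $\Xi\mapsto\Xi+[\Lambda,[\Xi,N_t]]$ there. This derivative multiplies the $(i,j)$ entry by the $t$th factor in (2). Taylor's theorem and compactness give the first claim.

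For the second, let $v_j$ be the $i$th coordinate of a unit eigenvector of $H$ for $\lambda_j$. Then

$$|h_{ii}-\lambda_i|\le\sum_j|\lambda_j-\lambda_i|v_j^2\le\delta^{-1}\sum_j(\lambda_j-\lambda_i)^2v_j^2 .$$

The last sum is the squared Euclidean length of the $i$th column of $H-\Lambda$. □

*Remark 2.1.* For a fixed target with $\mu_1>\dots>\mu_n$, let $\chi$ be the ratio of the largest to the smallest of the numbers $(\lambda_i-\lambda_j)(\mu_i-\mu_j)$, $i<j$. The Cauchy–Schwarz inequality, applied to consecutive differences, gives $\chi\ge(n-1)^2$. A constant step therefore needs $k\ge cn^2$ to reach $\rho\le1/2$. A Chebyshev cycle has $\rho=1/T_k(\frac{\chi+1}{\chi-1})$, where $T_k$ is the Chebyshev polynomial, and so needs $k\ge cn$.

The lower bound uses the following assumption.

**CONDITION 2.1.** *There are $m$ consecutive half-open intervals of equal length, each containing an eigenvalue of $\Lambda$.*

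*Remark 2.2.* One can always take $m$ to be the integer part of the spectral width divided by the largest gap. Equally spaced eigenvalues allow $m=n$, and the spectrum of the tridiagonal second-difference matrix allows $m\ge cn$.

## 3. A positivity estimate

Regard a target as a function $f$ of the eigenvalue. One step multiplies the component belonging to eigenvalues $x,y$ by $1-su$, where

$$s=x-y,\qquad u=f(x)-f(y).$$

We show that a weighted integral of a truncation of $\log|1-su|$ is nonnegative, and is large if $f$ varies on a short scale. As with Bode's sensitivity integral, damping some components forces the amplification of others.

Since $\Gamma(2/5)\cos(\pi/5)=1.794\ldots$ and $\sqrt\pi=1.772\ldots$, we may fix $a$ with

$$\tfrac25<a<\tfrac12,\qquad \Gamma(a)\cos(\pi a/2)>\sqrt\pi .\tag{3}$$

Put $\varphi(u)=\min(1,|u|^a)$. This function is even and subadditive. The following lemma is proved in the Appendix.

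**LEMMA 3.1.** *For all real $\xi$,*

$$q(\xi):=\int_{\mathbb R}\bigl[\cos(1/s)-\cos(1/s+\xi s)\bigr]\,|s|^{-1-a}\,ds\ \ge\ c\,\varphi(\xi).$$

For a parameter $R\ge4$ define

$$w(s)=|s|^{-1-a}\Bigl(1-\frac1{R|s|}\Bigr)_+,\qquad F(r)=\frac12\log\frac{r^2}{r^2+R^4},$$

$$L(s,u)=F(1/s-u)-F(1/s).$$

The weight $w$ vanishes for $|s|\le1/R$, and $\int w\le CR^a$. The kernel $L$ satisfies

$$L(s,u)\le\log\bigl(1+|s|\min(|u|,R^2)\bigr),\tag{4}$$

$$L(s,u)\le\log|1-su|+R^{-2}\varphi(u)\qquad(|s|\ge1/R).\tag{5}$$

For (4), observe that $F(r)$ increases with $|r|$ while $F(r)-\log|r|$ decreases, so $L\le\log(1+|su|)$. Also $L\le-F(1/s)\le\log(1+R^2|s|)$. For (5), write $L=\log|1-su|+D(1/s)-D(1/s-u)$ with $D(r)=\frac12\log(1+r^2/R^4)$. Then use $D\ge0$, $D(1/s)\le R^{-2}$ and $|D'|\le R^{-2}$.

**PROPOSITION 3.2.** *Let $f:\mathbb R\to\mathbb R$ be bounded, measurable and compactly supported. For $|r|\le1/R$,*

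$$\iint w(x-y)\,L\bigl(x-y,f(x)-f(y)\bigr)\,dx\,dy\ \ge\ cR^a\int\varphi\Bigl(\frac{f(x+r)-f(x)}R\Bigr)dx ,$$

*where $c$ does not depend on $R$.*

*Proof.* For $\eta>0$ put

$$E(\eta)=\iint w(s)\bigl[\cos(\eta/s)-\cos(\eta/s-\eta u)\bigr]\,dx\,dy .$$

The integrable function $w_\eta(s)=w(s)e^{i\eta/s}$ has the real Fourier transform $\widehat w_\eta(\xi)=\int w(s)\cos(\eta/s-\xi s)\,ds$. Let $g=e^{i\eta f}-1$. The integrand of $E(\eta)$ is the real part of

$$-w_\eta(x-y)\bigl(\overline{g(x)}+g(y)+\overline{g(x)}g(y)\bigr).$$

Since $-2\operatorname{Re}g=|g|^2$, Plancherel's theorem gives

$$E(\eta)=\frac1{2\pi}\int\bigl(\widehat w_\eta(0)-\widehat w_\eta(\xi)\bigr)|\widehat g(\xi)|^2\,d\xi .\tag{6}$$

Let $d\nu=(1-\cos\tau)\,d\tau/(\pi\tau^2)$ be Fejér's even probability measure, so that $(1-|v|)_+=\int\cos(\tau v)\,d\nu(\tau)$. Insert this formula in $w$ and rescale $s$ by $\eta+\tau/R$. This yields

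$$\widehat w_\eta(0)-\widehat w_\eta(\xi)=\int|\eta+\tau/R|^{-a}\,q\bigl(-\xi(\eta+\tau/R)\bigr)\,d\nu(\tau).$$

The exchange of integrals is justified by the majorant $\min(2,|\xi s|)|s|^{-1-a}$. By Lemma 3.1 the integrand is nonnegative, and the range $|\tau|\le1$ contributes at least $c(\eta+1/R)^{-a}\varphi(\xi/R)$.

Put $v(x)=f(x+r)-f(x)$. Since $|e^{ir\xi}-1|^2\le4\varphi(\xi/R)$, a second use of Plancherel's theorem in (6) gives

$$E(\eta)\ge c\,(\eta+1/R)^{-a}\int\bigl(1-\cos\eta v(x)\bigr)\,dx .\tag{7}$$

For $0<\epsilon<1$ let $\omega_\epsilon(\eta)=(e^{-\epsilon\eta}-e^{-R^2\eta})/\eta$. This function is positive and integrable, and

$$-\int_0^\infty\omega_\epsilon(\eta)\cos(\eta z)\,d\eta=\frac12\log\frac{z^2+\epsilon^2}{z^2+R^4}=:F_\epsilon(z).$$

Hence $\int\omega_\epsilon E\,d\eta=\iint wL_\epsilon$, where $L_\epsilon$ is formed from $F_\epsilon$ as $L$ is from $F$.

We have $L_\epsilon\le\log(1+R^2|s|)$, and $L_\epsilon=0$ unless $x$ or $y$ lies in the support of $f$. The functions $wL_\epsilon$ therefore have a common integrable upper bound. Let $\epsilon\downarrow0$, using Fatou's lemma for $\iint wL_\epsilon$ and monotone convergence for $\int\omega_\epsilon E$. Since $\omega_0(\eta)\ge(\eta+1/R)^{-1}$, inequality (7) and a rescaling of $\eta$ give

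$$\iint wL\ \ge\ cR^a\int\!\!\int_0^\infty\frac{1-\cos(\eta v(x)/R)}{(1+\eta)^{1+a}}\,d\eta\,dx .$$

With $z=|v(x)|/R$, the inner integral is at least $c\varphi(z)$. To see this, restrict to $1/z\le\eta\le2/z$ if $0<z\le1$, and to $\eta\le1$ if $z>1$. □

## 4. The lower bound

Proposition 3.2 concerns a continuum of eigenvalues. On a finite spectrum a single zero factor in (2) cancels any amplification by the other steps. We first show that pairs with a factor close to zero are rare. The argument is a continuous form of the counting method of Kővári, Sós, and Turán [7].

By (3) we may fix $\gamma$ and $\sigma>0$ with

$$\frac25<\gamma<\frac1{2+a},\qquad \gamma(1-\sigma)\ge\frac25+2\sigma .\tag{8}$$

We write $|X|$ for the Lebesgue measure of a set $X$.

**LEMMA 4.1.** *Let $f:[0,1]\to\mathbb R$ be measurable and $0<h\le1/2$. The set*

$$T(f)=\Bigl\{(x,y)\in[0,1]^2:\ \Bigl|\frac1{x-y}-f(x)+f(y)\Bigr|\le h\Bigr\}$$

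*has measure at most $Ch^\gamma\Phi$, where $\Phi=\int_0^1\varphi(f)$.*

*Proof.* Put $\tau=h^{1/(2+a)}\ge h$, $X=\{|f|\ge1/4\}$ and $Y=\{|f|>\tau\}$. Then $|X|\le2\Phi$ and $|Y|\le\tau^{-a}\Phi$. On $T(f)$ we have $|f(x)-f(y)|\ge1/2$, so one of the two points lies in $X$. By symmetry it is enough to count pairs with $x\in X$.

Fix $x\in X$. If $y\notin Y$, then $1/(x-y)$ is confined to an interval of length $4\tau$. This function of $y$ is injective, with derivative at least 1. Such pairs therefore have total measure at most $4\tau|X|$.

Now let $U$ be the part of $T(f)\cap(X\times Y)$ where $x>y$, and let $U_x$ denote its sections. If $y\in U_x\cap U_{x'}$, then $1/(x-y)-1/(x'-y)$ is confined to an interval of length $4h$. On $0\le y<\min(x,x')$ this function is monotone, with derivative of modulus at least $2|x-x'|$. Hence $|U_x\cap U_{x'}|\le\min(1,2h/|x-x'|)$. By the Cauchy–Schwarz inequality,

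$$|U|^2\le|Y|\int_X\int_X|U_x\cap U_{x'}|\,dx\,dx'\le C|X||Y|\,h\log\frac1h\le C\Phi^2\tau^2\log\frac1h .$$

The part where $x<y$ is treated in the same way. Finally, $\tau\sqrt{\log(1/h)}\le Ch^\gamma$ by (8). □

Assume Condition 2.1. An affine change of the eigenvalues, with the reciprocal scaling of the targets, leaves (2) unchanged. We may thus suppose that each interval $[j,j+1)$, $0\le j<m$, contains an eigenvalue. Select one in each, and let $i(x)$ be the index selected in the interval containing $x$. Then $|\lambda_{i(x)}-x|\le1$.

Fix a schedule. We say that an interval $I\subset[0,m)$ of length $\ell$ has *activity at most $A$* if there are a point $z\in I$ and a measurable set $G\subset I$ such that

$$\frac{|I\setminus G|}{\ell}\le\ell^{-\sigma},\qquad \frac1\ell\int_G\sum_{t=1}^k\varphi\bigl(\ell(\mu_{t,i(x)}-\mu_{t,i(z)})\bigr)\,dx\le A .\tag{9}$$

Informally, activity counts the steps that have an appreciable effect inside $I$. The next lemma is a decay estimate of the kind iterated in Campanato's regularity arguments.

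**LEMMA 4.2.** *There are absolute constants $R\ge4$ and $\ell_0$ with the following property. Suppose that $\rho\le1$, and that $I$ has length $\ell\ge\ell_0$ and activity at most $A$, where $0<A\le\ell^{2/5}$. Then some subinterval of length $\ell/R$ has activity at most $R^{-2/5}A$.*

*Proof.* Let $R$ be an even integer, to be fixed at the end, and let $\ell_0$ be large in terms of $R$. Only constants written $C_R$ depend on $R$. Put $\beta=\ell^{-\sigma}$ and $h=\ell^{\sigma-1}$.

Rescale $I$ to $[0,1]$. In the new coordinate let $\lambda(x)$ be the rescaled selected eigenvalue, and let $g_t(x)$ be the argument of $\varphi$ in (9). With $s=x-y$ and $\tilde s=\lambda(x)-\lambda(y)$, we have

$$|s-\tilde s|\le2/\ell=2h\beta,\qquad \prod_t\bigl|1-\tilde s\,(g_t(x)-g_t(y))\bigr|\le1 .\tag{10}$$

Let $d(x)=\sum_t\varphi(g_t(x))$. Remove from $G$ the points where $d>A/\beta$. The complement of the new set $G$ has measure at most $2\beta$. Averaging over the position of an interval $J\subset[0,1]$ of length $1/2$, we find one for which

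$$\int_{G\cap J}d(x)\operatorname{dist}(x,\partial J)^{-a}\,dx\le CA .\tag{11}$$

Define $f_t=g_t$ on $G\cap J$ and $f_t=0$ elsewhere on $\mathbb R$. Put $u_t=f_t(x)-f_t(y)$ and $e=\sum_t\varphi(f_t)$. Then

$$\sum_t\varphi(u_t)\le e(x)+e(y),\qquad\int e\le A,\qquad e\le A/\beta .$$

We bound $W=\iint w(s)\sum_tL(s,u_t)\,dx\,dy$ from above. Pairs with both points outside $J$ contribute nothing. On $J\times J$, inequality (4) gives $wL(s,u)\le C_R\varphi(u)$. There are four regions to consider.

(a) *Exactly one point lies in $J$.* For $0<r\le1$,

$$\int_{|s|\ge r}\log\bigl(1+|s|\min(|u|,R^2)\bigr)|s|^{-1-a}\,ds\le Cr^{-a}(\log R)\,\varphi(u).$$

For $|u|\le1$ this follows by scaling. For $|u|>1$, bound the logarithm by $\log(1+|s|)+2\log R$. By (4) and (11), the region contributes at most $CA\log R$.

(b) *Both points lie in $J$, and at least one lies outside $G$.* Since $e$ vanishes outside $G$, the contribution is at most $C_R\beta A$.

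(c) *Both points lie in $G\cap J$, and the pair lies in some $T(f_t)$.* By Lemma 4.1, (8) and $A\le\ell^{2/5}$, this region has measure at most $Ch^\gamma A\le C\beta^2$. Since $e\le A/\beta$, it contributes at most $C_R\beta A$.

(d) *The remaining pairs in $(G\cap J)^2$.* Only $1/R\le|s|\le1/2$ matters, and then $|1-su_t|\ge h/R$ for every $t$. If $|u_t|\le1$, then $|1-su_t|\ge1/2$. In every case $|u_t|\le R(1+|1-su_t|)$. Together these bounds give $|u_t|/|1-su_t|\le C_Rh^{-1}\varphi(u_t)$. By the first part of (10),

$$\Bigl|\frac{1-\tilde su_t}{1-su_t}-1\Bigr|\le C_R\beta\,\varphi(u_t)\le\frac12 .$$

It follows from (5) that

$$L(s,u_t)\le\log|1-\tilde su_t|+(C_R\beta+R^{-2})\varphi(u_t).$$

By the second part of (10), the logarithms have a nonpositive sum. As $\int w\le CR^a$, the region contributes at most $(C_R\beta+C)A$.

For $\ell_0$ large we have shown $W\le CA\log R$. Apply Proposition 3.2 to each $f_t$ and add. For every $|r|\le1/R$,

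$$\sum_t\int\varphi\Bigl(\frac{f_t(x+r)-f_t(x)}R\Bigr)dx\le A_1:=CAR^{-a}\log R .$$

Cut $J$ into $R/2$ intervals $I'$ of length $1/R$. Integrating over $r$ shows that the mean over $I'$ of

$$R^2\iint_{I'\times I'}\sum_t\varphi(u_t/R)\,dx\,dy$$

is at most $4A_1$. The mean of $R|I'\setminus G|$ is at most $4\beta$. For some $I'$ the two quantities are therefore at most $12A_1$ and $12\beta$. The set $G'=G\cap I'$ fills at least half of $I'$, so some $z'\in G'$ satisfies

$$R\int_{G'}\sum_t\varphi\Bigl(\frac{g_t(x)-g_t(z')}R\Bigr)dx\le24A_1 .$$

Since $a>2/5$, we can fix $R$ so that $24A_1\le R^{-2/5}A$ and $R^\sigma\ge12$. Then $12\beta\le(\ell/R)^{-\sigma}$, and in the original coordinate $G'$ and $z'$ verify (9) for $I'$. □

**PROPOSITION 4.3.** *If $\Lambda$ satisfies Condition 2.1, then every schedule of length $k$ has*

$$\rho\ \ge\ 1-Ck\,m^{-2/5}.$$

*Proof.* Enlarge $\ell_0$ so that $\ell^{-\sigma}+1/\ell\le1/2$ for all $\ell\ge\ell_0/R$. We may assume $\rho\le1$, $m\ge\ell_0$ and $1\le k\le m^{2/5}$, since otherwise the claim is trivial for large $C$.

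The interval $[0,m)$ has activity at most $k$. Repeated use of Lemma 4.2 gives intervals of lengths $\ell=m/R^j$ and activity at most $A=k(\ell/m)^{2/5}\le\ell^{2/5}$. Stop when $\ell_0/R\le\ell<\ell_0$, and take $G$ and $z$ as in (9).

The points $x\in G$ with $i(x)\ne i(z)$ have measure at least $\ell/2$. Hence there are indices $i\ne j$ with

$$|\lambda_i-\lambda_j|\le2\ell,\qquad\sum_t\varphi\bigl(\ell(\mu_{ti}-\mu_{tj})\bigr)\le2A .$$

Suppose $4A<1$. Then every argument $v$ of $\varphi$ here satisfies $|v|\le\varphi(v)<1$, so $\sum_t|(\lambda_i-\lambda_j)(\mu_{ti}-\mu_{tj})|\le4A$. This gives $P_{ij}\ge1-4A$. Thus $\rho\ge1-4A$, which also holds trivially when $4A\ge1$. Since $A\le\ell_0^{2/5}km^{-2/5}$, the proof is complete. □

## 5. Sawtooth targets

In this section we construct fast schedules. For a period $\ell>0$ and a phase $\theta$, define

$$f_{\ell,\theta}(x)=-\frac4\ell\Bigl\{\frac x\ell+\theta\Bigr\},$$

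where braces denote the fractional part. Suppose that two eigenvalues differ by $\ell s>0$ and are separated by $j$ jumps of this function. The target $f_{\ell,\theta}(\Lambda)$ multiplies their error component by

$$Z=1+4s(s-j).$$

Within one tooth $Z=1+4s^2$, so the step moves uphill. Across one jump $Z=(1-2s)^2$. The gain from this double zero will outweigh the losses.

If $\theta$ is uniform on $[0,1)$, the value $j$ occurs with probability $(1-|s-j|)_+$. The mean of $\log|Z|$ is therefore

$$\psi(s)=\sum_{j\ge0}(1-|s-j|)_+\log|1+4s(s-j)| .\tag{12}$$

The following lemma is proved in the Appendix.

**LEMMA 5.1.** $\displaystyle\int_0^\infty\psi(s)s^{-5/3}\,ds<0$.

The function $\psi$ is $O(s^2)$ at zero and has only logarithmic singularities. The integral of $|\psi|$ over $[j,j+1]$ is $O(\log(j+2))$. By dominated convergence we may fix $b\in(0,2/3)$ with $\int\psi(s)s^{-1-b}\,ds<0$.

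For $0<p<b$, let $\psi_p(s)$ be the mean of $(|Z|^p-1)/p$. It is integrable against $s^{-1-b}$ and decreases to $\psi$ as $p\downarrow0$. By monotone convergence we can fix $p$, and then $s_0>0$, such that

$$\int_r^\infty\psi_p(s)s^{-1-b}\,ds\le-c\qquad(0<r\le s_0).\tag{13}$$

Given $S\ge\lambda_1-\lambda_n$, a *random sawtooth* is a function $f_{\ell,\theta}$ in which $\theta$ is uniform and $\ell$ is independent of $\theta$, with density $b\ell^{b-1}/\ell_*^b$ on $(0,\ell_*)$, where $\ell_*=S/s_0$. Drawing independent steps so that the mean logarithm of the multiplier is negative is an idea used for scalar step-sizes by Kalousek [6] and by Altschuler and Parrilo [2].

**LEMMA 5.2.** *For a random sawtooth and $i\ne j$, the multiplier $Z$ of the $(i,j)$ component satisfies $\mathbb E|Z|^p\le1-c(\delta/S)^b$.*

*Proof.* Let $d=|\lambda_i-\lambda_j|$, so that $d\ge\delta$ and $d/\ell_*\le s_0$. The substitution $s=d/\ell$ gives

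$$\mathbb E|Z|^p=1+pb\,(d/\ell_*)^b\int_{d/\ell_*}^\infty\psi_p(s)s^{-1-b}\,ds .$$

Now apply (13). □

The eigenvalues need not be known, because the current diagonal can stand in for them.

**PROPOSITION 5.3.** *There are absolute constants $C_1,C_2$ with the following property. Let $S\ge\lambda_1-\lambda_n$, $\bar\kappa\ge\max(2,S/\delta)$ and $k=\lceil C_1\bar\kappa^{2/3}\rceil$. Let $f_1,\dots,f_k$ be independent random sawtooths. With probability at least $1-1/\bar\kappa$, both of the following hold.*

(a) *The schedule $N_t=f_t(\Lambda)$ has $\rho\le1/4$.*

(b) *The recursion (1) with $N_t=f_t(\operatorname{diag}H_{t-1})$ satisfies $\|H_k-\Lambda\|\le\frac12\|H_0-\Lambda\|$ for every $H_0\in M(\Lambda)$ with $\|H_0-\Lambda\|\le S\bar\kappa^{-C_2}$.*

*Proof.* The law of the scheme is equivariant under scaling and shifting the spectrum. We may thus take $S=1$ and all eigenvalues in $[0,1]$. Note that $n\le2\bar\kappa$. Independence, Lemma 5.2 and Markov's inequality give

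$$\Pr(\rho>1/4)\le4^pn^2\exp(-ck\bar\kappa^{-b}).$$

Since $b<2/3$, this is at most $1/(2\bar\kappa)$ for large $C_1$.

Let $Q\ge\max(n,k,\bar\kappa)$ be a large fixed power of $\bar\kappa$. We exclude three further kinds of event.

- A product of the factors in (2) over a consecutive range of $t$ exceeds $Q$ in modulus. For each pair and range this has probability at most $Q^{-p}$.
- A period $\ell_t$ is less than $1/Q$. For each $t$ this has probability at most $CQ^{-b}$.
- A number $\lambda_i/\ell_t+\theta_t$ lies within $1/Q$ of an integer. For each $i$ and $t$ this has probability $2/Q$.

There are polynomially many such events in $\bar\kappa$, so $Q$ can be chosen to make their total probability at most $1/(2\bar\kappa)$.

Suppose that none occurs and that $\rho\le1/4$. If $\|H-\Lambda\|<Q^{-2}$, then no jump of $f_t$ separates $h_{ii}$ from $\lambda_i$. Hence $N=f_t(\operatorname{diag}H)$ satisfies

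$$\|N\|\le4Q,\qquad\|N-f_t(\Lambda)\|\le4Q^2\|H-\Lambda\| .$$

Also $[H,N]=[H-\Lambda,N]$. Expanding the exponentials in (1), we see that for $\|H-\Lambda\|\le Q^{-C}$ one step differs from the linearised step with target $f_t(\Lambda)$ by at most $Q^C\|H-\Lambda\|^2$.

Write $e_t=\|H_t-\Lambda\|$. Each remainder is later amplified by at most $Q$. As long as the iterates stay in the neighbourhood just described,

$$e_t\le Qe_0+Q^{C}\sum_{j<t}e_j^2 .$$

If $e_0\le\bar\kappa^{-C_2}$ with $C_2$ large, induction gives $e_t\le2Qe_0$ for all $t\le k$. At $t=k$ the linear term has off-diagonal entries of modulus at most $e_0/4$. By Lemma 2.1 its diagonal entries have modulus at most $Q^2e_0^2$. Thus $e_k\le e_0/4+Q^Ce_0^2\le e_0/2$. □

The results of §§2–5 combine as follows.

**THEOREM 5.4.** *Let $\Lambda$ have distinct eigenvalues with width-to-gap ratio $\kappa$, and let it satisfy Condition 2.1.*

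(i) *The least length of a schedule with $\rho\le1/2$ satisfies*

$$c\,m^{2/5}\le K(\Lambda)\le C\kappa^{2/3}.$$

*In particular, $cn^{2/5}\le K(\Lambda)\le Cn^{2/3}$ for $n$ equally spaced eigenvalues.*

(ii) *For every $B<\infty$ there are matrices $H_0\in M(\Lambda)$, arbitrarily close to $\Lambda$, such that every schedule with $\|N_t\|\le B$ and $k\le cm^{2/5}$ gives*

$$\|H_k-\Lambda\|>\tfrac12\|H_0-\Lambda\| .$$

*The schedule may depend on $H_0$ in any way, and $c$ does not depend on $B$.*

(iii) *There is a cycle of at most $C\kappa^{2/3}$ sawtooth functions of the current diagonal with the following property. From every $H_0\in M(\Lambda)$ with $\|H_0-\Lambda\|\le(\lambda_1-\lambda_n)(2\kappa)^{-C}$, each repetition of the cycle reduces $\|H-\Lambda\|$ by at least half.*

*Proof.* Part (iii) and the upper bound in (i) follow from Proposition 5.3 with $S=\lambda_1-\lambda_n$ and $\bar\kappa=2\kappa$. By Proposition 4.3, $\rho\ge3/4$ whenever $k\le cm^{2/5}$, which gives the lower bound in (i).

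For (ii), let $\Omega$ be the skew-symmetric matrix with off-diagonal entries $1/(\lambda_i-\lambda_j)$, and take $H_0=e^{-\epsilon\Omega}\Lambda e^{\epsilon\Omega}$. Every off-diagonal entry of $H_0$ is $\epsilon+O(\epsilon^2)$. Lemma 2.1 gives $\|H_0-\Lambda\|=\epsilon+O(\epsilon^2)$ and $\|H_k-\Lambda\|\ge\frac34\epsilon-O(\epsilon^2)$, uniformly over the schedules in question. Any sufficiently small $\epsilon>0$ will do. □

*Remark 5.1.* Boundedness of the steps is already required in [9, Condition 2.1]. Part (ii) therefore covers every step-size selection scheme admitted there.

*Remark 5.2.* For $\Lambda=\operatorname{diag}(n,\dots,1)$, the fixed target $N=\Lambda$ attains the minimum $\chi=(n-1)^2$. No choice of time-steps for this target beats order $n$. Indeed, $P_{ij}=Y(i-j)$ for an even polynomial $Y$ of degree at most $2k$ with $Y(0)=1$. If $\rho\le1/2$, then $Y^2$ approximates the indicator of $0$ within $1/4$ on the integers of modulus less than $n$. By Paturi's theorem [10], such an approximation has degree at least $cn$.

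## 6. Computational considerations

A sawtooth target costs $O(n)$ operations to form, and the scheme needs only an upper bound on the spectral width and a lower bound on the gap. It commutes with permutations of the coordinates, so Proposition 5.3(b) holds simultaneously at all $n!$ diagonal matrices in $M(\Lambda)$. The original algorithm converges to one of these from every initial condition [9, Theorem 4.4] and can serve as a starting phase. We give no bound on the length of that phase.

The lower bound depends only on the linearisation. It therefore also applies to the Padé variants of [9, §7]. It applies as well to the singular value algorithm of [9, §5], which coincides with (1) on symmetric positive definite matrices.

We have not optimised the constants, and the one in Proposition 4.3 is very large. The results describe growth with dimension and do not predict performance for small matrices.

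## 7. Conclusion

For $n$ equally spaced eigenvalues, varying the diagonal target reduces the local cost of halving the error from order $n$ to $O(n^{2/3})$ iterations, and no schedule reduces it below order $n^{2/5}$. The optimal exponent remains open. So does the question whether a polynomial lower bound in $n$ holds for every simple spectrum, including strongly clustered ones.

## 8. Appendix

*Proof of Lemma 3.1.* Substituting $v=1/s$ gives $q(\xi)=2(\mathcal C(0)-\mathcal C(\xi))$, where

$$\mathcal C(\xi)=\int_0^\infty\cos(v+\xi/v)\,v^{a-1}\,dv$$

is an improper integral and $\mathcal C(0)=\Gamma(a)\cos(\pi a/2)$. We use its classical evaluations in Bessel functions [5, 3.871].

For $\xi<0$,

$$\mathcal C(\xi)=2\cos\frac{\pi a}2\,|\xi|^{a/2}K_a(2\sqrt{|\xi|})=\cos\frac{\pi a}2\int_0^\infty e^{-v-|\xi|/v}v^{a-1}\,dv .$$

Thus $q(\xi)$ is a positive multiple of $\int_0^\infty e^{-v}(1-e^{-|\xi|/v})v^{a-1}dv$. The range $v\le\min(1,|\xi|)$ contributes at least $c\varphi(\xi)$.

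For $\xi>0$, with $z=2\sqrt\xi$,

$$\mathcal C(\xi)=-\pi\xi^{a/2}\Bigl(J_a(z)\sin\frac{\pi a}2+Y_a(z)\cos\frac{\pi a}2\Bigr)=\frac{\pi\xi^{a/2}\bigl(J_{-a}(z)-J_a(z)\bigr)}{2\sin(\pi a/2)} .$$

For $0\le a\le1/2$ one has $J_a(z)^2+Y_a(z)^2\le2/(\pi z)$ [12, §13.74]. If $\xi\ge1$, it follows that $|\mathcal C(\xi)|\le\sqrt\pi\,\xi^{a/2-1/4}\le\sqrt\pi$, and (3) gives $q(\xi)\ge c$.

If $0<\xi\le1$, use the power series

$$\mathcal C(\xi)=\frac{\pi}{2\sin(\pi a/2)}\left(\sum_{j\ge0}\frac{(-\xi)^j}{j!\,\Gamma(j+1-a)}-\xi^a\sum_{j\ge0}\frac{(-\xi)^j}{j!\,\Gamma(j+1+a)}\right).$$

The terms of the first series alternate and decrease in modulus from $j=1$ on. Its sum is therefore at most its initial term, which contributes exactly $\mathcal C(0)$. The second series is at least the sum of its first two terms, and hence at least $a/\Gamma(2+a)$. Thus $q(\xi)\ge c\xi^a$. □

*Proof of Lemma 5.1.* Let $\Psi_j$ be the integral of the $j$th term of (12) against $s^{-5/3}$, and put $x=2^{1/3}$. The first two integrals are elementary, by integration by parts and the substitution $2s=v^3$. The first is

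$$\Psi_0=\frac{18}x\int_0^x\frac{v^3+v^6}{1+v^6}\,dv-\frac92\log5 .$$

The rational integral equals $0.5764\ldots$, so $\Psi_0<1$.

For the second, let

$$\mathcal B(v)=\log\frac{\sqrt{1+v+v^2}}{|1-v|}+\sqrt3\arctan\frac{\sqrt3\,v}{2+v},$$

an antiderivative of $3/(1-v^3)$. The two halves of $\Psi_1$ are

$$2\int_0^1s^{-2/3}\log|1-2s|\,ds=\frac6x\mathcal B(x)-18,$$

$$2\int_1^2(2-s)s^{-5/3}\log(2s-1)\,ds=\frac{18}x\bigl(\mathcal B(x)-\mathcal B(x^2)\bigr)+18(x-1)-9x\log3 .$$

Here $\mathcal B(x)=3.0428\ldots$ and $\mathcal B(x^2)=2.4800\ldots$. The two halves equal $-3.509\ldots$ and $0.261\ldots$, so $\Psi_1<-3.24$.

For $j\ge2$ put $r_j=(j-\sqrt{j^2-1})/2$, so that $0<r_j<0.134$. With $t=s-j\in[-1,1]$,

$$|1+4s(s-j)|=4(s-r_j)|t+r_j|\le4s\,|t+r_j| .$$

Summed over $j\ge2$, the factors $4s$ contribute

$$\int_1^\infty\min(1,s-1)\,s^{-5/3}\log4s\,ds=\frac92\Bigl[s^{1/3}\Bigl(\log4s-\frac32\Bigr)\Bigr]_1^2<3.80 .$$

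For the factor $|t+r_j|$, pair $t\in(0,1)$ with $-t$ and put $W_\pm=(j\pm t)^{-5/3}$. The larger logarithm carries the smaller weight, so

$$W_+\log|t+r_j|+W_-\log|t-r_j|\le\frac{W_++W_-}2\log|t^2-r_j^2|\le j^{-5/3}\log|t^2-r_j^2| .$$

The last step uses convexity of $s^{-5/3}$ and $\log|t^2-r_j^2|\le0$. This factor thus contributes at most $j^{-5/3}V(r_j)$, where

$$V(r)=\int_0^1(1-t)\log|t^2-r^2|\,dt=\frac{(1+r)^2\log(1+r)+(1-r)^2\log(1-r)}2-r^2\log r-\frac32 .$$

The function $V$ increases on $(0,1)$, and $V(0.134)<-1.43$. By convexity,

$$\sum_{j\ge2}j^{-5/3}\ge2^{-5/3}+3^{-5/3}+\tfrac12\,4^{-5/3}+\int_4^\infty s^{-5/3}\,ds>1.12 .$$

Altogether, $\sum_j\Psi_j<1-3.24+3.80-1.43\cdot1.12<-0.04$. □
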